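# No choice of coordinates gives a compact Gleeson–Ryan polyhedron for relatively irreducible infeasible subsystems, unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

**Abstract** The irreducible infeasible subsystems of a system of linear inequalities are in one-to-one correspondence with the vertices of its alternative polyhedron. For the relatively irreducible infeasible subsystems (RIISs) of Omer and Poss, the projected alternative polyhedron gives only one direction of this correspondence. We ask whether another nonnegative polyhedron can give both. For an explicit family of systems, and unless NP ⊆ P/poly, we show that no polyhedron with an extended formulation of polynomial encoding length has vertices in one-to-one correspondence, through their supports, with the RIISs. The nonzero coordinates of the vertices are arbitrary and need not be Farkas multipliers. The result persists if each vertex may have $n^\varepsilon$ superfluous nonzero coordinates and each support may be shared by $2^{n^\varepsilon}$ vertices. Here $n$ indexes the family and $\varepsilon>0$ depends on the degree of the polynomial. The proof shows that linear optimization is hard for every choice of coordinates of polynomial bit length. With exponential bit length, it can be easy.

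**Keywords** Systems of linear inequalities · Irreducible infeasible set · Alternative polyhedron · Extended formulations

## 1 Introduction

An infeasible linear program is usually explained by exhibiting an irreducible infeasible subsystem (IIS). Gleeson and Ryan (1990) proved that the IISs are the supports of the vertices of one explicit polyhedron, so linear programming can be used to search among them. In many models, however, some inequalities cannot be relaxed, and the explanation should be minimal with respect to the others. Omer and Poss (2021) call such an explanation a relatively irreducible infeasible subsystem (RIIS). They prove that every RIIS supports a vertex of a projection of the alternative polyhedron. They also show that this projection may have other vertices, which must then be filtered.

Related correspondences also hold in one direction only. Brandenberg and Stursberg (2019) observe this for the reverse polar set in Benders decomposition, and Kellner et al. (2019) for the alternative spectrahedron. Each of these results concerns one particular convex set. None excludes that a better polyhedron exists.

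Known lower bounds do not exclude it either, because they fix the coordinates of the vertices. Fiorini et al. (2015), and Avis and Tiwary (2017) for 2SAT, bound the size of formulations of given 0/1 polytopes. A correspondence through supports leaves every nonzero coordinate free, and this freedom matters. It is NP-hard to optimize over the incidence vectors of IISs (Amaldi et al. (2003)), yet it is easy to optimize over the Farkas multipliers that have the same supports.

The purpose of this article is to prove a lower bound that holds for all choices of coordinates at once. Assuming NP ⊄ P/poly, we show that the result of Omer and Poss cannot be improved to a one-to-one correspondence by any nonnegative polyhedron of polynomial encoding length. This holds even when the only inequalities that cannot be relaxed are nonnegativity constraints, as in Chinneck and Dravnieks (1991).

The proof embeds a hard instance at a random place in an unknown object. This idea appears in other settings in Papadimitriou et al. (2008) and Chan et al. (2016). Here it shows that, unless NP ⊆ P/poly, the vertices must satisfy a locality property. The main work is a recursion showing that this property forces coordinates of superpolynomial bit length.

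Section 2 recalls the known correspondences. Section 3 describes the systems and states the results. Section 4 shows that optimization is hard when locality fails, and Section 5 shows that it does fail. Section 6 concludes.

### 1.1 Notations

We consider an infeasible system $\mathcal S: Aw\le a,\ Bw\le b$. Its two parts are denoted $\mathcal A$ and $\mathcal B$. The part $\mathcal A$ is feasible, and $\mathcal B$ has $m_B$ inequalities. We also use the following notations.

- $\mathcal B_J$ is the subsystem of $\mathcal B$ indexed by $J$, and $\sigma(v)$ is the support of a vector $v$.
- $[n]=\{1,\dots,n\}$. For $x\in\{0,1\}^n$ and $D\subseteq[n]$, the vector $x\oplus D$ is $x$ with the coordinates in $D$ flipped.
- A *$p$-sample* of a set contains each of its elements independently with probability $p$.

## 2 Representations of relatively irreducible infeasible subsystems

**Definition 1** The set $J$ is an RIIS if $\mathcal A\cup\mathcal B_J$ is infeasible and $\mathcal A\cup\mathcal B_{J'}$ is feasible for all $J'\subsetneq J$.

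Let $P=\{(y,z)\ge0 : A^Ty+B^Tz=0,\ a^Ty+b^Tz\le-1\}$ be the alternative polyhedron. The vertices of $P$ correspond one-to-one, through their supports, to the IISs of $\mathcal S$ (Gleeson and Ryan (1990)). Every RIIS is the support of a vertex of $\mathrm{Proj}_z(P)$, but the converse is false (Omer and Poss (2021), Proposition 1 and Example 2).

The next definition measures the distance to a one-to-one correspondence. It involves only supports.

**Definition 2** A finite set $V\subseteq\mathbb R_+^{m_B}$ is a *$q$-representation* of the RIISs if

1. every RIIS is the support of an element of $V$;
2. the support of every element of $V$ consists of an RIIS and at most $q$ other indices;
3. at most $2^q$ elements of $V$ have the same support.

A 0-representation is exactly a one-to-one correspondence. We associate the following problem with $V$.

> $\mathrm{OPT}(V)$: given a set of indices $\Omega$, a rational vector $d\ge0$ and a rational number $c$, decide whether some $v\in V$ vanishes on $\Omega$ and satisfies $d^Tv\le c$.

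If $V$ is the vertex set of a polyhedron contained in $\mathbb R^{m_B}_+$, this is a linear program over one of its faces.

## 3 A family of systems without compact representation

### 3.1 The systems

A *literal* is a pair $\ell=(i,\beta)\in[n]\times\{0,1\}$, and its opposite is $\bar\ell=(i,1-\beta)$. Let $\mathcal E$ be the family of sets of at most two literals. For $x\in\{0,1\}^n$, let $\mathcal E_x$ consist of the members of $\mathcal E$ that contain only literals of the form $(i,x_i)$.

Consider variables $z_e$ indexed by the nonempty $e\in\mathcal E$. We write $\Gamma z\ge g$ for the following standard encoding of resolution on clauses of length two, where $\ell,\ell',k$ range over all literals:

$$z_{\{k\}}+z_{\{\bar k\}}\ge1,\qquad z_{\{\ell,k\}}+z_{\{\bar k,\ell'\}}-z_{\{\ell,\ell'\}}\ge0. \tag{1}$$

The system $\mathcal S_n$ is

$$\mathcal A:\ w\ge0,\qquad\qquad \mathcal B:\ \Gamma^Tw\le0,\quad -g^Tw\le-1 .$$

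We index its last inequality by $\emptyset$, so that $\mathcal B$ is indexed by $\mathcal E$. The system has $O(n^3)$ variables, $m_B=2n^2+n+1$, and all coefficients are in $\{0,\pm1\}$.

**Proposition 1** *The RIISs of $\mathcal S_n$ are the sets $\mathcal E_x$, $x\in\{0,1\}^n$.*

*Proof* If $\emptyset\notin J$, then $w=0$ satisfies $\mathcal A\cup\mathcal B_J$. Otherwise, by Farkas' lemma, $\mathcal A\cup\mathcal B_J$ is infeasible if and only if (1) has a solution $z\ge0$ with support in $J$. The incidence vector of $\mathcal E_x\setminus\{\emptyset\}$ is a solution.

Conversely, given a solution $z\ge0$, we choose one literal for each index in turn, keeping $z$ positive on all singletons and pairs of chosen literals. Suppose that neither $k$ nor $\bar k$ can be added. Then $z_{\{\ell,k\}}=z_{\{\bar k,\ell'\}}=0$, where $\ell$ is $k$ or a chosen literal, and $\ell'$ is $\bar k$ or a chosen literal. By (1), $z_{\{\ell,\ell'\}}=0$, so $\ell$ and $\ell'$ are not both chosen. The first inequality of (1) excludes that neither is chosen.

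By symmetry, assume that $\ell=k$ and that $\ell'$ is chosen. Then $z_{\{\ell',k\}}=z_{\{\bar k,\ell'\}}=0$, so $z_{\{\ell'\}}=0$, a contradiction. Hence $\mathcal A\cup\mathcal B_J$ is infeasible exactly when $J$ contains some $\mathcal E_x$. These sets are pairwise incomparable. □

### 3.2 Main results

**Theorem 1** *For every integer $C\ge1$ there is $\varepsilon>0$ with the following property. For all large $n$, let $V_n$ be any $n^\varepsilon$-representation of the RIISs of $\mathcal S_n$ whose nonzero coordinates lie in $[2^{-n^C},2^{n^C}]$. If the problems $\mathrm{OPT}(V_n)$ have circuits of polynomial size, then NP ⊆ P/poly.*

**Corollary 1** *Assume NP ⊄ P/poly. For every $c\ge1$ there is $\varepsilon>0$ such that, for infinitely many $n$, no pointed polyhedron $Q\subseteq\mathbb R_+^{m_B}\times\mathbb R^k$, with $k\ge0$ arbitrary, satisfies both conditions below.*

- *$Q$ is a coordinate projection of a rational polyhedron given by a system of encoding length at most $n^c$.*
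- *The vertices of $Q$, restricted to their first $m_B$ coordinates, form an $n^\varepsilon$-representation of the RIISs of $\mathcal S_n$.*

*Proof* Suppose that such a $Q$ exists for all large $n$, and let $V_n$ be the set of restricted vertices. The preimage of a vertex of $Q$ is a face of the rational polyhedron, so it contains a point of polynomial encoding length (Schrijver (1986), Chapter 10). The bounds of Theorem 1 therefore hold for some $C$ that depends only on $c$.

A nonnegative objective on the first $m_B$ coordinates attains its minimum over any nonempty face of $Q$ at a vertex. So $\mathrm{OPT}(V_n)$ is a linear program of polynomial size, and Theorem 1 applies. □

The corollary covers the removal of unwanted vertices by cutting planes and additional variables, the rescaling of Farkas multipliers, and polyhedra unrelated to $P$. It also covers reformulations whose IISs correspond one-to-one to the RIISs of $\mathcal S_n$ by restriction to $\mathcal B$: take for $Q$ their alternative polyhedron.

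Theorem 1 is false without a bound on the coordinates.

**Proposition 2** *For any rational system $\mathcal S$, number the inequalities of $\mathcal B$ from 1 to $m_B$ and set $\nu(J)=\sum_{j\in J}2^j$. Let $V$ consist of the vectors $(m_B+1)^{\nu(J)}\mathbf 1_J$, where $J$ is an RIIS. This is a 0-representation. Given $\Omega$ and a rational $d\ge0$, one can find in polynomial time the support of an element of $V$ that minimizes $d^Tv$ among those vanishing on $\Omega$, if there is one.*

*Proof* Let $J^*$ be optimal and $\tau=\max_{j\in J^*}d_j$. Start from $\{j\notin\Omega: d_j\le\tau\}$, examine its indices in decreasing order, and delete each one whose removal preserves infeasibility. This returns the RIIS $J$ with smallest $\nu(J)$ in that set.

If $\tau=0$, then $J$ is optimal. If $\tau>0$, then $J=J^*$, since otherwise $J$ would cost at most $(m_B+1)^{\nu(J^*)-1}m_B\tau$, which is less than the cost of $J^*$. It suffices to try the at most $m_B$ values of $\tau$. Two nonzero costs can be compared in polynomial time, because a large difference between the exponents decides the comparison. □

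Any proof of Theorem 1 must therefore use the magnitude of the coordinates. The rest of the article gives one.

## 4 Local representations

Fix $C$ and set

$$N=10C+2,\qquad \varepsilon=\frac1{1000N},\qquad r=n^{\varepsilon},\qquad p=n^{-\varepsilon}.$$

From now on, $n$ is large in terms of $C$, and $V=V_n$ is as in Theorem 1. Constants in asymptotic notation depend only on $C$.

For each $v\in V$, fix a *label* $x(v)$ such that $\sigma(v)$ consists of $\mathcal E_{x(v)}$ and at most $r$ other indices. The *distance* between elements of $V$, or between an element and a point of $\{0,1\}^n$, is the Hamming distance computed with labels. At most $2^r(m_B+1)^r$ elements share a label. Hence

$$\text{for } k\ge r,\text{ at most } e^{O(k\ln n)} \text{ elements of } V \text{ lie within distance } k \text{ of any point.} \tag{2}$$

We use three further notations.

- $h_i(v)>0$ is the coordinate of $v$ indexed by $\{(i,x(v)_i)\}$.
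- $X(v)$ is the set of indices $i$ such that $(i,1-x(v)_i)$ occurs in a member of $\sigma(v)$. We have $|X(v)|\le2r$, and $X(v)$ is empty if $\sigma(v)$ is an RIIS.
- For $F\subseteq[n]$, $\mathcal N(v,F)$ is the set of $u\in V$ such that $x(u)=x(v)$ outside $F\cup X(v)$ and $X(u)\subseteq F\cup X(v)$.

Equivalently, $u\in\mathcal N(v,F)$ if no member of $\sigma(u)$ contains a literal $(i,1-x(v)_i)$ with $i\notin F\cup X(v)$. The set $\mathcal N(v,F)$ increases with $F$. Also, $u\in\mathcal N(v,F)$ implies $\mathcal N(u,F)\subseteq\mathcal N(v,F)$.

Given $v$ and prices $d\in\mathbb R^n_+$, the *cost* of $u$ is $\sum_i d_i\,u_{\{(i,x(v)_i)\}}$. Only the literals of $v$ are priced.

**Definition 3** $V$ is *local* if the following holds for all $v\in V$, $F\subseteq[n]$, $d\in\mathbb R_+^n$ and $c>0$. Suppose that, with probability at least $1/4$ over a $p$-sample $T$ of $F$, some element of $\mathcal N(v,T)$ has cost at most $c$. Then some element of $\mathcal N(v,F)$ within distance $3r$ of $v$ has cost at most $(1+1/n)c$.

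In other words, whatever can be gained by changing a random set of coordinates can be gained by changing a few well-chosen ones.

We use the hardness of clique of Håstad (1999), as derandomized by Zuckerman (2007). For every $\eta>0$, it is NP-hard to distinguish graphs on $n$ nodes that have a clique of size at least $n^{1-\eta}$ from those that have no clique larger than $n^\eta$.

**Proposition 3** *If $V_n$ is not local for any large $n$, and the problems $\mathrm{OPT}(V_n)$ have circuits of polynomial size, then NP ⊆ P/poly.*

*Proof* Let $v,F,d,c$ violate Definition 3. Scale $d$ so that $c=1$, and write $x=x(v)$ and $L=n^C$. Round each $d_i$ up to a multiple of $n^{-2}2^{-L}$, then cap it at $2^{L+2}$. The new prices $d'$ have polynomial encoding length.

An element of $d$-cost at most 1 has $d'$-cost at most $1+1/n$. Conversely, an element of $d'$-cost at most $1+1/n$ vanishes wherever a price was capped, so its $d$-cost is at most $1+1/n$. The data $x,X(v),F,d'$ serve as advice.

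Given a graph on $[n]$, permute its nodes at random. Let $\Omega$ consist of

- the sets $e\in\mathcal E$ containing a literal $(i,1-x_i)$ with $i\notin F\cup X(v)$;
- the pairs $\{(i,1-x_i),(j,1-x_j)\}$ such that $i,j\notin X(v)$ are distinct and not adjacent.

We accept if some element of $V$ vanishes on $\Omega$ and has $d'$-cost at most $1+1/n$.

Suppose that no clique is larger than $n^{\varepsilon/2}$, and let $u$ vanish on $\Omega$. Then $u\in\mathcal N(v,F)$. The indices outside $X(v)$ where $x(u)$ differs from $x$ form a clique, so $u$ is within distance $3r$ of $v$. Since Definition 3 is violated, we reject.

Suppose that there is a clique $K$ of size at least $n^{1-\varepsilon/2}$. Every element of $\mathcal N(v,K\cap F)$ vanishes on $\Omega$. After the permutation, $K$ is a uniformly random set of its size. It can be coupled to contain a $p$-sample of $[n]$ with probability $1-o(1)$. So we accept with probability at least $1/4-o(1)$.

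As in Adleman (1978), some list of $O(n^2)$ permutations works for all graphs. This gives polynomial circuits for the clique problem with $\eta=\varepsilon/2$. □

## 5 Locality forces large coordinates

Theorem 1 follows from Proposition 3 and the next result, which uses no complexity assumption.

**Theorem 2** *For large $n$, no $n^\varepsilon$-representation of the RIISs of $\mathcal S_n$ with nonzero coordinates in $[2^{-n^C},2^{n^C}]$ is local.*

We assume that $V$ is local, and we monitor the values $h_i$ on a small random set $M$ of indices. A first argument divides most of them by $n^2$.

We then amplify this gain. If a gain is available in most random subsets of $F$, locality provides nearly the same gain at distance $3r$. Such a short move can be repeated $n^{0.1}$ times inside $F$. Each level of the recursion thus multiplies the logarithm of the gain by about $n^{0.1}$, while the set of free indices changes only by the factor $p$. After $N$ levels, the gain exceeds the range of the coordinates.

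The parameters are

$$\alpha=n^{-0.7},\quad \gamma=n^{-0.02},\quad \delta=n^{-0.03},\quad S=\lceil n^{0.1}\rceil,\quad R=n^{0.2},\quad s=n^{0.4},\quad \pi=(1-\alpha)p^N .$$

Note that $p^N=n^{-0.001}$, $\delta/\gamma=o(p)$ and $3NSr\le R$.

### 5.1 Choice of a starting point

Given $x^0\in\{0,1\}^n$, let $W$ be the set of elements of $V$ within distance $R$ of $x^0$. Define

$$U(u,v)=\{i: h_i(v)>n^{-2}h_i(u)\},\qquad G(v,v')=\{i: h_i(v')\le(1-p/4)h_i(v)\}.$$

Let $\mathcal I$ be the family of all sets $U(u,v)$ and $U(u,v)\cap G(v,v')$ with $u,v,v'\in W$. It contains $[n]=U(v,v)$, and $\ln|\mathcal I|=O(n^{0.2}\ln n)$ by (2). A set $Y$ is *faithful at rate $\mu$ with error $\delta'$* if

$$\big|\,|I\cap Y|/\mu-|I|\,\big|\le\delta' n\qquad\text{for all } I\in\mathcal I .$$

The error is $\delta$ unless stated otherwise. We will use the following form of the Chernoff bound. For $\mu\ge\alpha$, a sum of independent Bernoulli variables of mean at most $2\mu n$ deviates from its mean by more than $\delta\mu n$ with probability at most

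$$2e^{-\delta^2\mu n/6}\le 2e^{-n^{0.24}/6}=o(1/|\mathcal I|). \tag{3}$$

For $K\subseteq[n]$, the *$K$-type* of $u\in V$ consists of $X(u)$ and the integers $\lfloor\log_{1+1/n}h_i(u)\rfloor$, $i\in K$. Let

$$\mathcal C(v,K,T)=\{D\subseteq T:\text{ some } u\in V \text{ with label } x(v)\oplus D \text{ has the same } K\text{-type as } v\}.$$

A set $T$ is *rich* if $|\mathcal C(v,K,T)|\ge2^{|T|-s}$ for all $v\in W$ and all $K$ with $|K|\le4\alpha n$.

**Definition 4** A set $F\subseteq[n]$ is *1-good* if it is faithful at rate $\pi$ and a $p$-sample of $F$ is rich with probability at least $3/4$. It is *$(j+1)$-good* if a $p$-sample of $F$ is $j$-good with probability at least $3/4$.

**Lemma 1** *There are $x^0$ and disjoint sets $M,F_N\subseteq[n]$ such that $M$ is faithful at rate $\alpha$ and $F_N$ is $N$-good.*

*Proof* Choose $x^0$ uniformly. Independently, let $M$ be an $\alpha$-sample of $[n]$, let $F_N$ be a $p$-sample of $[n]\setminus M$, and let $F_{j-1}$ be a $p$-sample of $F_j$ for $j=N,\dots,1$. Then $F_1$ is a $\pi$-sample of $[n]$. By (3), $M$ and $F_1$ are faithful at their respective rates with probability $1-o(1)$.

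We claim that any fixed $T$ is rich with probability $1-o(1)$ over $x^0$. Fix $K$ with $|K|\le4\alpha n$, a $K$-type, and a set $O$ with $|O|\le R$. Mark the labels of the elements of this type. Partition $\{0,1\}^n$ into the subcubes whose free coordinates are $T$.

The point $x^0\oplus O$ is uniform. So, with probability at most $2^{-s}$, it is marked and its subcube has fewer than $2^{|T|-s}$ marked points. Each integer in a type takes $O(n^{C+1})$ values. There are therefore $e^{O(n^{0.3}\ln n)}$ choices for $K$, the type and $O$, and a union bound proves the claim.

Thus $F_0$ is rich with probability $1-o(1)$. Applying Markov's inequality $N$ times shows that $F_1,\dots,F_N$ are in turn good, each at its own level, with probability $1-o(1)$. □

We fix $x^0$, $M$ and $F_N$. We call $v\in V$ *admissible* if $X(v)\cap M=\emptyset$. Suppose that $v$ is admissible and $F\cap M=\emptyset$. Then every $u\in\mathcal N(v,F)$ is admissible, and its label agrees with $x(v)$ on $M$. In particular, each $i\in M$ contributes $d_ih_i(u)$ to the cost of $u$.

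### 5.2 A first improvement

The next lemma gives a small set $H$ on which we can switch off a random share of the priced literals without noticeably increasing the other values.

**Lemma 2** *Let $F$ be 1-good and disjoint from $M$, and let $v\in W$. There is a set $H\subseteq F$, faithful at rate $\alpha$ with error $2\delta$, with the following property. With probability at least $1/2$ over a $p$-sample $T$ of $F$, some $u\in\mathcal N(v,T)$ satisfies*

$$u_{\{(i,x(v)_i)\}}\le(1+1/n)\,h_i(v)\quad\text{for } i\in M\cup(H\setminus T),\qquad u_{\{(i,x(v)_i)\}}=0\quad\text{for } i\in(H\cap T)\setminus X(v). \tag{4}$$

*Proof* Let $H$ be a $\beta$-sample of $F$, independent of $T$, where $\beta=\alpha/\pi$. Since $F$ is faithful, (3) shows that $H$ is faithful at rate $\alpha$ with error $2\delta$ with probability $1-o(1)$.

Condition on $T$ and $H\setminus T$, and set $K=M\cup(H\setminus T)$. With probability at least $3/4-o(1)$, the set $T$ is rich and $|K|\le4\alpha n$. Assume this, and let $\mathcal D$ be the family of subsets of members of $\mathcal C(v,K,T)$. A uniformly random subset of $T$ belongs to $\mathcal D$ with probability at least $2^{-s}$.

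We now use an argument of Bollobás and Thomason (1987). Let $k=\lfloor1/(2\beta)\rfloor\ge n^{0.6}$. The union of $k$ independent $\beta$-samples of $T$ is a sample of rate at most $1/2$. Since $\mathcal D$ is closed under taking subsets, this union belongs to $\mathcal D$ with probability at least $2^{-s}$, and then so do all $k$ samples. Hence the $\beta$-sample $H\cap T$ belongs to $\mathcal D$ with probability at least $2^{-s/k}=1-o(1)$.

In that case, some $u$ has the same $K$-type as $v$ and a label $x(v)\oplus D$ with $H\cap T\subseteq D\subseteq T$. As $X(u)=X(v)$, this element belongs to $\mathcal N(v,T)$ and satisfies (4).

So a suitable $u$ exists with probability at least $3/4-o(1)$ over $H$ and $T$. With probability at least $1/2-o(1)$ over $H$, it exists with probability at least $1/2$ over $T$. One such $H$ is also faithful. □

For $1\le j\le N$, set

$$\rho_j=2(S/4)^{j-1}\ln n,\qquad \lambda_j=8^{j-1}\ln n,\qquad \gamma_j=r^{3(j-1)}\gamma .$$

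All $\gamma_j$ are at most $n^{-0.017}$.

**Definition 5** An element $u$ is a *$j$-improvement* of $v$ if

- $h_i(u)\le e^{\lambda_j\rho_j}h_i(v)$ for all $i\in M$;
- $h_i(u)\le e^{-\rho_j}h_i(v)$ for all but at most $\gamma_j|M|$ indices $i\in M$.

**Lemma 3** *Let $F$ be 1-good and disjoint from $M$. Let $v_0$ be admissible and within distance $R-3Sr$ of $x^0$. Then $\mathcal N(v_0,F)$ contains a 1-improvement of $v_0$.*

*Proof* Put $\theta=1/\rho_1$ and $\kappa=p^3\gamma|M|$, and define

$$\varphi_i(v)=\big(h_i(v)/h_i(v_0)\big)^\theta,\qquad \Phi(v)=\sum_{i\in M}\varphi_i(v).$$

Then $\Phi(v_0)=|M|$ and $U(v_0,v)=\{i:\varphi_i(v)>1/e\}$.

Let $v\in\mathcal N(v_0,F)$ be within distance $R-3r$ of $x^0$, with $\Phi(v)\le|M|$. Write $U=U(v_0,v)$ and $\varphi_i=\varphi_i(v)$, and suppose that $|U\cap M|>\gamma|M|$. We show that some $v'\in\mathcal N(v,F)$ within distance $3r$ of $v$ satisfies

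$$\Phi(v')\le\Phi(v)-\theta\kappa p/4. \tag{5}$$

Take $H$ from Lemma 2 and let $Z=(H\cap U)\setminus X(v)$. Faithfulness gives $|U|\ge\gamma n/2$ and $|Z|\ge\alpha\gamma n/3$. Choose the prices

$$d_i=\frac{\varphi_i}{h_i(v)}\ \ (i\in M),\qquad d_i=\frac{\kappa}{|Z|\,h_i(v)}\ \ (i\in Z),$$

and zero elsewhere. A $p$-sample $T$ of $F$ satisfies $|Z\cap T|\ge3p|Z|/4$ with probability $1-o(1)$. By (4), with probability at least $1/4$, some element of $\mathcal N(v,T)$ therefore has cost at most

$$(1+1/n)\big(\Phi(v)+\kappa(1-3p/4)\big).$$

Locality gives $v'\in\mathcal N(v,F)$ within distance $3r$ of $v$. Since $|M|/n=o(p\kappa)$, its cost is at most $\Phi(v)+\kappa(1-3p/4+o(p))$.

Let $t_i=h_i(v')/h_i(v)$, $G=G(v,v')$ and $f_Z=|Z\cap G|/|Z|$. The labels of $v$ and $v'$ differ on at most $3r=o(p|Z|)$ indices. Every other index of $Z\setminus G$ contributes at least $(1-p/4)\kappa/|Z|$ to the cost of $v'$. So this cost is at least

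$$\sum_{i\in M}\varphi_it_i+\kappa\big(1-p/4-f_Z-o(p)\big).$$

Comparing the two bounds gives

$$\sum_{i\in M}\varphi_i(t_i-1)\le\kappa\big(f_Z-p/2+o(p)\big). \tag{6}$$

Let $f_M=|M\cap U\cap G|/|M\cap U|$. As $v_0,v,v'\in W$, both $U$ and $U\cap G$ belong to $\mathcal I$. Faithfulness of $H$ and $M$ shows that $f_Z$ and $f_M$ both equal $|U\cap G|/|U|+O(\delta/\gamma)$. Hence $f_Z-f_M=o(p)$.

For $t>0$ and $0<\theta\le1/2$, Taylor's formula gives

$$t^\theta\le1+\theta(t-1)-\tfrac\theta4\max(0,1-t)^2 .$$

Every $i\in M\cap U\cap G$ has $\varphi_i>1/e$ and $1-t_i\ge p/4$. Using $\Phi(v')=\sum_{i\in M}\varphi_it_i^\theta$ and (6), we obtain

$$\Phi(v')-\Phi(v)\le\theta\kappa\big(f_Z-p/2+o(p)\big)-\frac{\theta p^2}{64e}f_M\gamma|M|\le\theta\kappa\big(f_Z-f_M-p/2+o(p)\big).$$

This proves (5).

Start from $v_0$ and repeat this step while $|U\cap M|>\gamma|M|$. Since $\Phi$ is positive, there are at most $4/(\theta p^4\gamma)<S$ steps, so the distance condition holds throughout. At the end, all but at most $\gamma|M|$ indices of $M$ satisfy $h_i(v)\le n^{-2}h_i(v_0)=e^{-\rho_1}h_i(v_0)$. Moreover, $\Phi(v)\le|M|\le n$ gives $h_i(v)\le n^{\rho_1}h_i(v_0)=e^{\lambda_1\rho_1}h_i(v_0)$ for all $i\in M$. □

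### 5.3 Amplification

Locality applies to one fixed vector of prices, whereas the exceptional indices of an improvement depend on $T$. We overcome this by setting high prices only on a small random part of $M$. There are few elements near $v$, so one that does well on this part does well on most of $M$. This is the union bound known as Occam's razor (Blumer et al. (1987)).

**Lemma 4** *Let $1\le j\le N$, and let $F$ be $j$-good and disjoint from $M$. Let $v_0$ be admissible and within distance $R-3jSr$ of $x^0$. Then $\mathcal N(v_0,F)$ contains a $j$-improvement of $v_0$.*

*Proof* The case $j=1$ is Lemma 3. Assume the statement for some $j<N$, and let $F$ be $(j+1)$-good. Write $\rho=\rho_j$ and $\lambda=\lambda_j$.

Let $v$ be admissible and within distance $R-3jSr$ of $x^0$. We first find $v'\in\mathcal N(v,F)$ within distance $3r$ of $v$ such that

$$\frac{h_i(v')}{h_i(v)}\le e^{2\lambda\rho}\ \text{ for all } i\in M,\qquad \frac{h_i(v')}{h_i(v)}\le e^{-\rho/2}\ \text{ for all but at most } r^2\gamma_j|M| \text{ of them.} \tag{7}$$

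By induction, with probability at least $3/4$ over a $p$-sample $T$ of $F$, the set $\mathcal N(v,T)$ contains a $j$-improvement $u_T$ of $v$. Let $M'$ be the set obtained from $k=\lfloor1/(10\gamma_j)\rfloor$ independent uniform draws in $M$. Say that $T$ *suits* $M'$ if $u_T$ exists and $h_i(u_T)\le e^{-\rho}h_i(v)$ for all $i\in M'$.

This event has probability at least $\frac34\cdot\frac9{10}$ over $T$ and $M'$. Therefore, with probability greater than $1/2$, the set $M'$ has the following property.

(a) A $p$-sample of $F$ suits $M'$ with probability at least $1/4$.

Next, consider an element $u$ such that $h_i(u)>e^{-\rho/2}h_i(v)$ for more than $r^2\gamma_j|M|$ indices of $M$. The set $M'$ misses all these indices with probability at most $e^{-r^2\gamma_jk}\le e^{-r^2/20}$. By (2), only $e^{O(r\ln n)}$ elements lie within distance $3r$ of $v$. So, with probability $1-o(1)$, the set $M'$ also has the following property.

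(b) If $u$ is within distance $3r$ of $v$ and $h_i(u)\le e^{-\rho/2}h_i(v)$ for all $i\in M'$, then this inequality fails for at most $r^2\gamma_j|M|$ indices of $M$.

Fix $M'$ satisfying (a) and (b). Choose the prices

$$d_i=\frac{e^{-\lambda\rho}+e^{\rho}\,\mathbf 1[i\in M']}{h_i(v)}\quad(i\in M),$$

and zero elsewhere. If $T$ suits $M'$, then $u_T$ has cost at most $2|M|$. By (a) and locality, some $v'\in\mathcal N(v,F)$ within distance $3r$ of $v$ has cost at most $(1+1/n)\,2|M|\le n\le e^{\rho/2}$.

Each term of the cost obeys the same bound. Hence $h_i(v')/h_i(v)$ is at most $e^{\lambda\rho+\rho/2}$ on $M$, and at most $e^{-\rho/2}$ on $M'$. With (b), this proves (7).

Now let $v_0$ be admissible and within distance $R-3(j+1)Sr$ of $x^0$. We can apply (7) $S$ times in succession, and we reach an element $v_S\in\mathcal N(v_0,F)$. For every $i\in M$,

$$\ln\big(h_i(v_S)/h_i(v_0)\big)\le2\lambda\rho S=\lambda_{j+1}\rho_{j+1}.$$

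Call a step *bad for $i$* if the second inequality of (7) fails at $i$. At most $Sr^2\gamma_j|M|$ pairs of a step and an index are bad. So at most $10\lambda r^2\gamma_j|M|\le\gamma_{j+1}|M|$ indices have more than $S/(10\lambda)$ bad steps. Every other $i\in M$ satisfies

$$\ln\frac{h_i(v_S)}{h_i(v_0)}\le-\frac{9S}{10}\cdot\frac\rho2+\frac S{10\lambda}\cdot2\lambda\rho=-\frac{S\rho}4=-\rho_{j+1}.$$

Thus $v_S$ is a $(j+1)$-improvement of $v_0$. □

*Proof of Theorem 2* Suppose that $V$ is local, and let $v_0\in V$ have support $\mathcal E_{x^0}$. It is admissible, because $X(v_0)=\emptyset$. By Lemma 4 applied to $F_N$, it has an $N$-improvement $u$. Since $\gamma_N<1$, some $i\in M$ satisfies $h_i(v_0)/h_i(u)\ge e^{\rho_N}$. But

$$\rho_N\ge 2\cdot4^{1-N}\,n^{C+0.1}\ln n>2n^C,$$

whereas the ratio of two nonzero coordinates is at most $2^{2n^C}$. This is a contradiction. □

## 6 Conclusion

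Omer and Poss (2021) showed that every RIIS supports a vertex of a compact polyhedron. Unless NP ⊆ P/poly, this cannot be improved to a one-to-one correspondence by any nonnegative polyhedron of polynomial encoding length, whatever values its vertices take. If distinct vertices of such a polyhedron have distinct supports, and all these supports index infeasible subsystems, then on our family some vertex must, for infinitely many $n$, carry more than $n^\varepsilon$ superfluous inequalities. Theorem 1 concerns the optimization problem itself, so it also applies to descriptions by polynomial-time separation oracles whenever the vertices have polynomial bit length.

Two restrictions remain. The first is the complexity assumption, which is used only in Proposition 3. The second is the bound of $2^{n^\varepsilon}$ on the number of vertices with a given support, which is used through (2). We do not know whether a compact polyhedron can have exactly the RIISs as vertex supports when some of them are repeated more often than this.
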